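\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}

\newtheorem{result}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{definition*}{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ps}{p^*}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dbt}{\mathrm{doubt}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eq}{\mathrm{eq}}
\newcommand{\LineDec}{\mathsf{Line}}
\newcommand{\Corr}{\mathsf{Corr}}
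\newcommand{\rnd}[1]{\lfloor #1 \rceil}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\EXP}{\mathsf{EXP}}

\title{Outcome Indistinguishability under Experimentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor is Outcome Indistinguishable (OI) if the outcomes it generates cannot be told apart from those produced by Nature. Dwork, Kim, Reingold, Rothblum and Yona proved that the complexity of an OI predictor need not grow with that of Nature, so a model can escape refutation while knowing very little. Their distinguishers only observe. We show that this feasibility theorem fails once a distinguisher may query the predictor and then run a single experiment. For individuals described by $d$ bits, we construct $O(d)$ deterministic polynomial-time distinguishers and a family of Natures for which every predictor that fools the distinguishers, up to a constant advantage, determines Nature completely. Such predictors need circuits of size $2^{\Omega(d)}$. No complexity assumption is used.

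The construction also yields an unconditional separation of oracle access from sample access in the original, observational, model. Over a uniform population, any polynomially many efficient deterministic sample-access distinguishers can be fooled with exponentially small advantage by a polynomial-size predictor. With oracle access, no polynomial-size predictor need achieve even negligible advantage. Finally, we determine which languages an efficient oracle-access audit can force a predictor to decide: $\PSPACE/\poly$ by observation, $\EXP/\poly$ by a one-sided experiment, and all languages by experimental OI.
\end{abstract}

\section{Introduction}

A risk score is often a claim about an action: this patient has a $70\%$ chance of recovery \emph{if} she is given that combination of drugs. The claim cannot be checked for one patient, so what does it mean for it to be right? Dwork, Kim, Reingold, Rothblum and Yona~\cite{DKRRY} answered in terms of falsification. A predictor is a recipe for generating outcomes, and it is \emph{Outcome Indistinguishable} (OI) if no distinguisher from a given class can tell these outcomes from real ones.

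Their theory has two main conclusions. The first is that indistinguishability does not require truth. For every class of distinguishers and every Nature, a predictor with advantage at most $\eps$ can be assembled from $O(1/\eps^2)$ members of the class, however complicated Nature is. The second is that access matters. Under complexity assumptions, distinguishers that may query the predictor are much harder to fool than distinguishers that only see its prediction on the sampled individual. This is an argument for giving auditors query access, a question that is still debated~\cite{Casper,GCH}.

We revisit both conclusions. Scientists who doubt a theory study it, work out where it is most vulnerable, and run an experiment there. Can a simple false model survive this too? And can the value of oracle access be established without unproven assumptions? One construction answers both questions.

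\subsection{Predictions that Withstand Experiments}

\paragraph{Basic notation.}
Individuals come from a set $\X \subseteq \{0,1\}^d$. Nature consists of a distribution $\D_\X$ over individuals and probabilities $\ps:\X\to[0,1]$, and the real outcome of $i$ is $o_i^* \sim \mathrm{Ber}(\ps_i)$. A predictor $p:\X\to[0,1]$ generates the simulated outcome $\tilde o_i \sim \mathrm{Ber}(p_i)$. In~\cite{DKRRY}, a distinguisher receives $i\sim\D_\X$ with one of the two outcomes. We call such distinguishers \emph{observational}. A \emph{sample-access} distinguisher also receives $p_i$, and an \emph{oracle-access} distinguisher may query $p$ on any individuals.

\paragraph{Experiments.}
Write an individual as a pair $i=(t,z)$ of a \emph{treatment} and a vector of \emph{covariates}. Picture a medical board that audits a model of drug response. A random patient $z$ arrives. The board asks the model about various treatments and patients, assigns a treatment $t$ to $z$, and watches what happens. There may be exponentially many treatments, as there are combinations of drugs.

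\begin{definition*}[Experimental OI, informal]
An experimental distinguisher receives random covariates $z$, chooses a treatment $t$, sees one outcome for $(t,z)$, and accepts or rejects. A predictor is $(\A,\eps)$-OI if, for each $A\in\A$, the acceptance probabilities on real and on simulated outcomes differ by at most $\eps$.
\end{definition*}

With oracle access, the distinguisher may query $p$ before it chooses $t$. With sample access, it chooses $t$ first and is then shown $p(t,z)$.

\subsection{Our Contributions}

We prove four results.
\begin{enumerate}[(1)]
\item Small classes of sample-access distinguishers can be fooled efficiently with \emph{exponentially} small advantage, with or without experiments.
\item With oracle access and one experiment, indistinguishability can force a predictor to contain all of Nature.
\item Oracle access is unconditionally stronger than sample access in the observational model.
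\item We characterize what efficient oracle-access audits can force a predictor to compute.
\end{enumerate}

\paragraph{Feasibility for sample access.}
The predictors of~\cite{DKRRY} for sample access have size polynomial in $1/\eps$. For a small class of distinguishers, we replace this by a polynomial in $\log(1/\eps)$.

\begin{result}[Informal]\label{res:feasible}
Let $\A$ consist of $\poly(d)$ deterministic sample-access distinguishers of size $\poly(d)$. For every Nature in which no individual has probability above $\mu$, some predictor of size $\poly(d)$ is $(\A,\,2^{-d}+2|\A|\mu)$-OI. The same holds for experimental distinguishers, where $\mu$ bounds the probability of each covariate vector.
\end{result}

\paragraph{Experiments can force the truth.}
With oracle access, no polynomial bound is possible, even at constant advantage.

\begin{result}[Informal]\label{res:experiment}
There is a class $\A$ of $O(d)$ deterministic polynomial-time oracle-access experimental distinguishers, and a family of Natures with uniform covariates, with the following property. For each Nature in the family, every value $\ps_i$ can be computed in randomized polynomial time from any $(\A,1/400)$-OI predictor. For some Nature in the family, all such predictors have circuit size above $2^{d/5}$.
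\end{result}

The distinguishers are the same for the whole family, and they know none of the exponentially many bits that they force the predictor to hold. Every predictor has a lookup table of size $2^{O(d)}$, so the bound is optimal up to the constant in the exponent.

\paragraph{An unconditional separation for observation.}
An experiment can be viewed as a rare observation. This gives a lower bound in exactly the model of~\cite{DKRRY}.

\begin{result}[Informal]\label{res:observe}
There is a class of $O(d^2)$ deterministic polynomial-time oracle-access observational distinguishers, and a Nature whose individuals are uniform over at least $2^d/2d^2$ strings, such that every predictor of size $S\le 2^{d/5}$ is distinguished with advantage at least $1/(d^6S)$.
\end{result}

Take the usual cryptographic standard of polynomial size and negligible advantage. On this Nature, Theorem~\ref{res:feasible} meets it against any polynomially many efficient deterministic sample-access distinguishers. Theorem~\ref{res:observe} shows that it cannot be met against oracle access. We know of no earlier super-polynomial separation of these levels, for general circuits, that is free of assumptions.

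\paragraph{What an audit can force.}
An audit \emph{forces} a language if, for a suitable Nature, the language can be decided efficiently from any predictor that passes. A \emph{one-sided} audit has a single distinguisher, and fails the predictor only if real outcomes are accepted noticeably \emph{more} often than simulated ones. It models a critic who must say in advance in which direction the model errs.

\begin{result}[Informal]\label{res:force}
Efficient oracle-access audits with inverse-polynomial tolerance force exactly the following languages.
\begin{center}
\begin{tabular}{ll}
observational audits: & $\PSPACE/\poly$\\
one-sided experimental audits: & $\EXP/\poly$\\
experimental audits: & all languages
\end{tabular}
\end{center}
\end{result}

That observation can force $\PSPACE$ is due to~\cite{DKRRY}, and the matching upper bound follows quickly from their algorithm. The other two lines need new constructions.

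\paragraph{Discussion.}
The theory of OI suggests that falsification cannot single out the true laws of Nature. Theorem~\ref{res:experiment} shows that this depends on the critic being passive. Oracle access and experiments are both needed to change it. Either one alone can be satisfied, at constant advantage, by a predictor that holds only polynomially many bits about Nature.

We note two limits. First, our Natures are algebraic by design, and we make no claim about typical data. Second, the advantage in Theorem~\ref{res:observe} shrinks as the predictor grows, so the theorem does not subsume the conditional lower bounds of~\cite{DKRRY}, which hold at a fixed inverse-polynomial advantage. A super-polynomial lower bound in that regime would prove $\PSPACE\not\subseteq\mathsf{P}/\poly$ (Section~\ref{sec:upper}).

\subsection{Technical Overview}

\paragraph{Fooling sample access.}
The advantages of $N$ distinguishers form a vector in $\mathbb{R}^N$. For every direction in $\mathbb{R}^N$, a standard forecasting strategy gives a small predictor whose advantage vector has almost no positive component in that direction. By the minimax theorem, a mixture of such predictors has an advantage vector close to zero. Under sample access, this vector is a sum of separate contributions from the individuals. We can therefore replace the mixture by a short decision tree that applies different predictors to different parts of the population.

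\paragraph{Finding what the predictor does not know.}
Suppose Nature holds a long string $a$. A small predictor is ignorant of most of its bits, but this is hard to exploit. If a distinguisher tests a random bit, the predictor's errors cancel on average. If it tests a fixed bit, or finds one by following a fixed path of queries, the predictor can memorize the answers along the path. We need a search that makes widely spread queries and still arrives at the same place almost every time.

We let the outcomes under treatment $t$ form a locally correctable encoding of the first $t$ bits of $a$, and combine three observations.
\begin{itemize}
\item \emph{Calibration makes ignorance visible.} If the predictor passes a calibration test on treatment $t$, then its confidence reveals its error rate there. Confidence can be measured by queries, without seeing any outcome.
\item \emph{Local correction rules out partial knowledge.} If the error rate is moderately small, a distinguisher can compute the true outcomes and bet on them. To pass, the predictor must have an error rate that is either large or very small.
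\item \emph{Consecutive treatments differ by one bit.} If the predictor is accurate on treatment $t-1$ and inaccurate on $t$, then one of the two guesses for $a_t$ refutes it.
\end{itemize}
The distinguishers run a binary search for such a pair $t-1,t$, guided by confidence. The first two observations create a gap that makes a step of the search essentially deterministic, but only on a treatment that is itself being tested. We therefore devote two distinguishers to each step and argue by induction: once the first $j-1$ steps are deterministic, the $j$-th pair of distinguishers tests one fixed treatment, and this makes step $j$ deterministic as well.

\paragraph{One-sided audits.}
A one-sided distinguisher cannot try both guesses, so it has to compute the next bit. We take $a$ to be the tableau of an exponential-time computation, and attach to each prefix a probabilistically checkable proof. The proof for one prefix can be evaluated locally from the proof for the previous one. The distinguisher searches for a place where the predictor's proofs stop being valid, computes the next proof itself, and bets on it.

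\subsection{Broader Context and Related Notions}

\paragraph{Regularity and OI.}
The lower levels of the OI hierarchy correspond to the regularity lemma of~\cite{TTV} and to multicalibration~\cite{HKRR}. Supersimulators~\cite{DT} fool distinguishers larger than themselves, again at a cost independent of Nature. Unconditional lower bounds are known for black-box simulators~\cite{CCL}, and for sample complexity against rich classes~\cite{HPR}. They apply even when the distinguishers have no access to the predictor. Our lower bounds use only logarithmically many distinguishers in the number of bits forced, and Theorem~\ref{res:feasible} shows that this is impossible with sample access.

\paragraph{Treatments and queries to Nature.}
Kim and Perdomo~\cite{KP} introduced a form of OI in which outcomes depend on a decision, which may itself be derived from the predictor. They learn such predictors from randomly assigned decisions, at a cost polynomial in the number of decisions. Our definition follows theirs in spirit, and Proposition~\ref{prop:rare} is the importance-weighting identity that they use. Theorem~\ref{res:experiment} shows that, for general oracle-access distinguishers, a polynomial dependence on the number of treatments is needed even to represent the predictor. Hu, Livni-Navon and Reingold~\cite{HLR} study models of huge objects against distinguishers that query the object.

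\paragraph{Forecasting and derandomization.}
Sandroni~\cite{Sandroni} showed that an ignorant forecaster can pass any test that accepts the truth, and Fortnow and Vohra~\cite{FV09} showed that doing so can be $\PSPACE$-hard. Our one-sided audits are analogous, in that the candidate predictors can be computed without knowing Nature. The first step of Theorem~\ref{res:feasible} is the sign-change strategy from calibrated and defensive forecasting~\cite{FV98,VTS,GJNPR}. The last step is iterated rounding in the style of Beck and Fiala~\cite{BF}, as used for necklace splitting~\cite{AG}. For the sample complexity of deterministic predictors, see~\cite{LNR} and the references there.

\paragraph{Checking and refuting programs.}
We use the self-corrector for polynomials~\cite{GS}, with directions from a small-bias set as in~\cite{BSVW}. Searching along a self-reduction for an algorithm's mistake is an idea of Gutfreund, Shaltiel and Ta-Shma~\cite{GST}, and our search is pseudo-deterministic in the sense of~\cite{GG}. Proofs that can be updated locally as a computation advances were introduced by Naor, Paneth and Rothblum~\cite{NPR}. We give a short version, built from the tools of~\cite{BFL,Shen}, in which the valid proof is unique.

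\paragraph{Organization.}
Section~\ref{sec:defs} gives definitions and algebraic tools. Section~\ref{sec:feasible} proves Theorem~\ref{res:feasible}. Section~\ref{sec:barrier} proves Theorems~\ref{res:experiment} and~\ref{res:observe}. Section~\ref{sec:force} proves Theorem~\ref{res:force}.

\section{Experimental Outcome Indistinguishability}\label{sec:defs}

Predictions are written in binary, and a distinguisher reads finitely many leading bits of each. The size of a circuit counts its inputs, gates and outputs. There is a constant $c_0\ge1$ such that at most $2^{c_0Sd}$ circuits on $d$ inputs have size at most $S$, whenever $S\le 2^d$.

The \emph{signed advantage} $\Delta_A(p)$ is the probability that $A$ accepts a real outcome minus the probability that it accepts a simulated one. A predictor is \emph{$(\A,\eps)$-OI} if $|\Delta_A(p)|\le\eps$ for all $A\in\A$. For an observational distinguisher,
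\begin{equation}\label{eq:linear}
\Delta_A(p)=\E_{i\sim\D_\X}\big[\delta_A^p(i)\,(\ps_i-p_i)\big],
\quad\text{where}\quad
\delta_A^p(i)=\Pr[A^p(i,1)=1]-\Pr[A^p(i,0)=1].
\end{equation}

\subsection{Experiments and Bets}

\begin{definition}[Experimental distinguisher]
Let $\X=\T\times\Z$, and let Nature consist of a distribution $\D_\Z$ over covariates and probabilities $\ps:\X\to[0,1]$. An \emph{experimental distinguisher} receives $z\sim\D_\Z$, assigns a treatment $t\in\T$, receives the real or the simulated outcome of $(t,z)$, and outputs a bit. It has \emph{oracle access} if it may query $p$ throughout. It has \emph{sample access} if it computes $t$ from $z$ alone and then learns only $p(t,z)$ and the outcome.
\end{definition}

\begin{proposition}[Experiments are rare observations]\label{prop:rare}
Let $A$ be a deterministic experimental distinguisher. On a sample $((t,z),o)$, let $A^{\mathrm{obs}}$ reject unless $A$ assigns $t$ to $z$, and otherwise decide as $A$ does. Then $A^{\mathrm{obs}}$ uses the same kind of access as $A$. If $\D_\X$ draws $t$ uniformly and $z\sim\D_\Z$ independently, then $\Delta_{A^{\mathrm{obs}}}(p)=\Delta_A(p)/|\T|$ for every $p$.
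\end{proposition}
\begin{proof}
For each $z$, the sampled treatment equals the assigned one with probability $1/|\T|$. Both acceptance probabilities are therefore scaled by this factor.
\end{proof}

A distinguisher \emph{bets $(t,b)$} if it assigns $t$ and accepts exactly when the outcome is $b$. The pair may depend on $z$ and on the distinguisher's coins. Its advantage is
\begin{equation}\label{eq:bet}
\E\big[(2b-1)\,(\ps(t,z)-p(t,z))\big].
\end{equation}
In our lower bounds, $\ps$ takes values in $\{0,1\}$. Let $\rnd{v}$ be $1$ if $v\ge1/2$ and $0$ otherwise. For a fixed predictor and a treatment $t$, define
\begin{gather*}
\err(t)=\Pr_z\big[\rnd{p(t,z)}\ne\ps(t,z)\big],\qquad
\dist(t)=\E_z\big|p(t,z)-\ps(t,z)\big|,\\
\dbt(t)=\E_z\big|p(t,z)-\rnd{p(t,z)}\big|.
\end{gather*}
Only $\dbt(t)$ can be estimated from the predictor alone.

\begin{lemma}\label{lem:bets}
Suppose $\ps$ is Boolean, and fix a treatment $t$.
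\begin{enumerate}[(a)]
\item $\dist(t)\ge\dbt(t)$ and $\dist(t)\ge\err(t)/2$.
\item Betting $(t,\ps(t,z))$ has advantage $\dist(t)$. Betting $(t,\rnd{p(t,z)})$ has advantage $\dbt(t)-\err(t)$.
\item Changing a bet on an event of probability $\eta$ changes its advantage by at most $2\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), $\rnd{v}$ is a bit nearest to $v$, and the other bit is at distance at least $1/2$. For (b), the first bet accepts with probabilities $1$ and $1-\dist(t)$, and the second with probabilities $1-\err(t)$ and $1-\dbt(t)$. For (c), the integrand in~\eqref{eq:bet} lies in $[-1,1]$.
\end{proof}

\subsection{Algebraic Tools}

Let $\F$ be a field of size $2^\ell$, identified with $\{0,1\}^\ell$ as a vector space over $\F_2$. For $u,v\in\F$, let $\ip{u}{v}$ be their inner product modulo $2$. A multiset $Y\subseteq\F^m$ is \emph{$\beta$-biased} if every nontrivial character of $\F_2^{m\ell}$ has average at most $\beta$ in absolute value over $Y$. Such a multiset can be constructed in time $\poly(m\ell/\beta)$~\cite{NN}. For any $\psi:\F^m\to[0,1]$, averaging over shifts from $Y$ multiplies each nontrivial Fourier coefficient by at most $\beta$ in absolute value. Parseval's identity and Chebyshev's inequality then give
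\begin{equation}\label{eq:sample}
\Pr_{x}\Big[\,\big|\E_{y\in Y}\psi(x+y)-\E\psi\big|\ge\gamma\,\Big]\le\beta^2/\gamma^2 .
\end{equation}

Our covariates are uniform pairs $z=(x,u)\in\F^m\times\F$. A treatment $t$ \emph{encodes} $f:\F^m\to\F$ if $\ps(t,x,u)=\ip{u}{f(x)}$. Given a predictor, let $g_t(x)$ be the $v\in\F$ for which $u\mapsto\ip{u}{v}$ is closest to $u\mapsto\rnd{p(t,x,u)}$. It is computed with $|\F|$ queries. Ties, here and below, are broken in a fixed way.

Fix a degree bound $D$. For $g:\F^m\to\F$, the procedure $\LineDec^g(x,y)$ runs the Berlekamp--Welch decoder for degree $D$ on $(g(x+\lambda y))_{\lambda\ne0}$. It returns the decoded polynomial's value at $\lambda=0$, or $0$ if decoding fails. Let $\Corr_Y^g(x)$ be the plurality of $\LineDec^g(x,y)$ over $y\in Y$. Two functions are \emph{close} if they differ on at most a $1/10$ fraction of $\F^m$.

\begin{lemma}[Correction]\label{lem:correct}
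Let $f:\F^m\to\F$ have total degree at most $D$, where $|\F|\ge3D+2$.
\begin{enumerate}[(a)]
\item If $t$ encodes $f$ and $\err(t)\le1/40$, then $g_t$ is close to $f$.
\item If $g$ is close to $f$, then for every $x$ we have $\Pr_{y\in\F^m}[\LineDec^g(x,y)=f(x)]\ge7/10$.
\item If $g$ is close to $f$ and $Y$ is $\beta$-biased, then $\Pr_x[\Corr_Y^g(x)\ne f(x)]\le225\beta^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Distinct linear functions of $u$ differ on half of all $u$. So $g_t(x)=f(x)$ unless the rounded predictor is wrong on at least a quarter of the pairs $(x,\cdot)$, and Markov's inequality gives (a).

Let $B$ be the set on which $g\ne f$. Since $D<(|\F|-1)/3$, we have $\LineDec^g(x,y)=f(x)$ whenever $x+\lambda y\in B$ for at most a third of the nonzero $\lambda$. For uniform $y$ each such point is uniform, so Markov's inequality gives (b).

Multiplication by $\lambda\neq0$ is an invertible $\F_2$-linear map, so the multiset $\{\lambda y:\lambda\ne0,\ y\in Y\}$ is $\beta$-biased. Apply~\eqref{eq:sample} to the indicator of $B$ with $\gamma=1/15$. For all but a $225\beta^2$ fraction of $x$, we get $\Pr_{\lambda,y}[x+\lambda y\in B]<1/6$. For such $x$, more than half of the directions in $Y$ return $f(x)$, which gives (c).
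\end{proof}

\section{Sample-Access OI with Exponentially Small Advantage}\label{sec:feasible}

\begin{theorem}\label{thm:feasible}
Let $\A$ be a class of $N$ deterministic sample-access observational distinguishers of size $s$, and let $0<\eps<1/2$. For every Nature, with $\mu=\max_i\D_\X(i)$, there is an $(\A,\eps+2N\mu)$-OI predictor of size
\[
O(Ns\log(1/\eps))+\poly(N,d,\log(1/\eps)).
\]
\end{theorem}

\begin{proof}
Let $\delta(i,v)\in\{-1,0,1\}^N$ have coordinates $A(i,1,v)-A(i,0,v)$ for $A\in\A$. By~\eqref{eq:linear}, the vector of advantages is $\Delta(p)=\E_i[\delta(i,p_i)(\ps_i-p_i)]$. Let $\tau$ be the power of two in $(\eps/4,\eps/2]$, and let $K=N/\tau$.

\emph{Step 1: one direction.}
Let $\lambda$ be an integer vector with $\|\lambda\|_1\le K$. We construct a predictor $p^\lambda$ with
\begin{equation}\label{eq:direction}
\lambda\cdot\Delta(p^\lambda)\le\tau\|\lambda\|_1 .
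\end{equation}
The predictor has a parameter $\theta\in[0,1)$. On input $i$, let $\phi(v)=\lambda\cdot\delta(i,v)$. If $\phi(0)\le0$, output $0$. Otherwise, if $\phi(1)\ge0$, output $1$. In both cases $\phi(p_i)(\ps_i-p_i)\le0$. In the remaining case, binary search over the multiples of $\tau$ finds $v$ with $\phi(v)>0\ge\phi(v+\tau)$. Let
\[
\alpha_i=\frac{\phi(v)}{\phi(v)-\phi(v+\tau)},
\]
and output $v+\tau$ if $\theta<\alpha_i$ and $v$ otherwise. For uniform $\theta$ we have $\E_\theta\phi(p_i)=0$, and so
\[
\E_\theta\big[\phi(p_i)(\ps_i-p_i)\big]=\E_\theta\big[\phi(p_i)(v-p_i)\big]\le\tau\|\lambda\|_1 .
\]
Averaging over $i$ shows that some $\theta$ satisfies~\eqref{eq:direction}. Each $\alpha_i$ is a fraction with denominator at most $2K$. Lowering $\theta$ to the nearest such fraction does not change the predictor. So $p^\lambda$ is specified by $O(N\log K)$ bits.

\emph{Step 2: all directions.}
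Let $\nu\in\mathbb{R}^N$ have $\|\nu\|_1\le1$, and let $\lambda$ be $K\nu$ rounded towards zero. Then $\|\nu-\lambda/K\|_1\le\tau$, and so $\nu\cdot\Delta(p^\lambda)\le2\tau\le\eps$. By the minimax theorem, there is a distribution $\pi$ over the finitely many $\lambda$ such that $V=\E_{\lambda\sim\pi}\Delta(p^\lambda)$ has $\|V\|_\infty\le\eps$.

\emph{Step 3: removing the mixture.}
A \emph{cell} is the set of $d$-bit strings with a given prefix. We maintain a partition into cells, with a distribution $\pi_C$ on each cell, such that
\begin{equation}\label{eq:cells}
\sum_C\sum_\lambda\pi_C(\lambda)\,\E_i\big[\mathbf{1}[i\in C]\,\delta(i,p^\lambda_i)(\ps_i-p^\lambda_i)\big]=V .
\end{equation}
Initially there is one cell, with distribution $\pi$. Call a cell \emph{mixed} if $\pi_C$ is not a point mass. In each of $d$ rounds, split every mixed cell by its next bit, and let both halves inherit its distribution. Say this creates $r$ new cells. The choices of distributions on these cells that preserve~\eqref{eq:cells} form a nonempty polytope, defined by nonnegativity and $r+N$ equations. Move to a vertex. It has at most $r+N$ nonzero coordinates, and every cell has at least one, so at most $N$ cells remain mixed.

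After $d$ rounds there are at most $Nd+1$ cells, and the at most $N$ mixed cells are single strings. Give these arbitrary point masses. This changes each coordinate of the left side of~\eqref{eq:cells} by at most $2N\mu$. The predictor $p$ that applies $p^\lambda$ on the cells labelled $\lambda$ therefore has $\|\Delta(p)\|_\infty\le\eps+2N\mu$.

To compute $p_i$, find the cell of $i$, look up its parameters $(\lambda,\theta)$, and run Step~1. This evaluates each distinguisher $O(\log(1/\eps))$ times, and the rest of the work takes $\poly(N,d,\log(1/\eps))$ gates.
\end{proof}

\begin{corollary}\label{cor:feasible}
Let $\A$ be a class of $N$ deterministic sample-access experimental distinguishers of size $s$. For every Nature, with $\mu=\max_z\D_\Z(z)$, there is an $(\A,\eps+2N\mu)$-OI predictor of size $\poly(N,s,d,\log(1/\eps))$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:feasible} to the distinguishers $A^{\mathrm{obs}}$, with $\eps/|\T|$ in place of $\eps$. No individual has probability above $\mu/|\T|$. Proposition~\ref{prop:rare} multiplies the resulting bound by $|\T|$.
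\end{proof}

Taking $\eps=2^{-d}$ gives Theorem~\ref{res:feasible}.

\section{Unconditional Barriers to Oracle-Access OI}\label{sec:barrier}

\subsection{Experiments that Identify Nature}

Fix $h\ge2$, $m\ge1$, a binary field with $|\F|\ge3mh$, and an ordered set $H\subseteq\F$ of size $h$. Let $2\le T=2^n\le h^m$. For $c\in H$, let $L_c$ be the polynomial of degree below $h$ that is $1$ at $c$ and $0$ on the rest of $H$. List $H^m$ in lexicographic order as $\xi_1,\xi_2,\ldots$, and put $\chi_k(x)=\prod_jL_{\xi_{k,j}}(x_j)$. For a string $a\in\{0,1\}^T$, define
\[
f_t=\sum_{k\le t}a_k\chi_k\qquad(0\le t\le T).
\]
These polynomials have total degree at most $D=m(h-1)$, and $|\F|\ge3D+2$. The Nature $\ps_a$ has treatments $1,\ldots,T$ and uniform covariates $(x,u)\in\F^m\times\F$. Treatment $t$ encodes $f_t$.

\begin{theorem}\label{thm:main}
There is a class $\A$ of $2n+2$ deterministic oracle-access experimental distinguishers, running in time $\poly(m,|\F|)$, such that for every $a\in\{0,1\}^T$, every predictor that is $(\A,1/400)$-OI for $\ps_a$ has $\err(T)\le1/40$.

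Moreover, one randomized $\poly(m,|\F|)$-time algorithm, given oracle access to any such predictor, computes any requested bit of $a$ or value of $\ps_a$ with probability at least $2/3$. In particular, a predictor is $(\A,1/400)$-OI for at most one $a$.
\end{theorem}

\begin{proof}
Fix a $\beta$-biased multiset $Y\subseteq\F^m$ with $\beta=1/(10^4n)$. For a treatment $t$ and $x\in\F^m$, let
\[
\mathrm{est}(t,x)=\E_{y\in Y,\,u'\in\F}\big|p(t,x+y,u')-\rnd{p(t,x+y,u')}\big|,
\]
computed with the predictions truncated to ten binary places. Truncation changes the value by less than $0.001$. Let $v_t(x)=\Corr_Y^{g_t}(x)$ for $t\ge1$, and let $v_0(x)=0$.

\paragraph{The distinguishers.}
On covariates $(x,u)$, every distinguisher runs the following search.
\begin{quote}
Set $\mathit{lo}=0$ and $\mathit{hi}=T$. For $j=1,\ldots,n$, let $t_j(x)=(\mathit{lo}+\mathit{hi})/2$. If $\mathrm{est}(t_j(x),x)\le0.0125$, set $\mathit{lo}=t_j(x)$. Otherwise set $\mathit{hi}=t_j(x)$.
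\end{quote}
The search ends with $\mathit{hi}=\mathit{lo}+1$. The distinguishers differ only in their bets.
\begin{itemize}
\item For $j\in[n]$, the \emph{calibration} distinguisher $C_j$ bets $(t,\rnd{p(t,x,u)})$, where $t=t_j(x)$.
\item For $j\in[n]$, the \emph{correction} distinguisher $R_j$ bets $(t,\ip{u}{v_t(x)})$, where $t=t_j(x)$.
\item For $c\in\{0,1\}$, the \emph{guessing} distinguisher $G_c$ bets $\big(\mathit{hi},\ \ip{u}{v_{\mathit{lo}}(x)+c\,\chi_{\mathit{hi}}(x)}\big)$.
\end{itemize}
They run in the stated time and do not depend on $a$.

\paragraph{The ideal search.}
Fix $a$ and an $(\A,1/400)$-OI predictor $p$. The \emph{ideal search} is the same binary search with the test ``$\err(t)\le1/40$'' in place of the test on $\mathrm{est}$. It does not depend on $x$. Let $t_1,\ldots,t_n$ be the treatments it visits.

Call $x$ \emph{typical} if $|\mathrm{est}(t_j,x)-\dbt(t_j)|\le0.006$ for all $j\in[n]$. By~\eqref{eq:sample} with $\gamma=0.005$, at most a $40000n\beta^2$ fraction of $x$ is atypical. If $\err(t)\le1/40$, then by Lemma~\ref{lem:correct} we have $v_t(x)=f_t(x)$ for all but a $225\beta^2$ fraction of $x$. These two fractions sum to less than $1/800$.

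\begin{claim}\label{claim:gap}
For every $j\in[n]$: if $\err(t_j)\le1/40$ then $\dbt(t_j)\le0.005$, and if $\err(t_j)>1/40$ then $\dbt(t_j)>0.02$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{claim:gap}]
We use induction on $j$. Assume the claim for all $k<j$, and let $x$ be typical. Then for $k<j$, the value $\mathrm{est}(t_k,x)$ is at most $0.011$ if $\err(t_k)\le1/40$, and exceeds $0.014$ otherwise. So the real search agrees with the ideal one in its first $j-1$ decisions, and $t_j(x)=t_j$.

Suppose $\err(t_j)\le1/40$. Except with probability $1/800$, the distinguisher $R_j$ bets $(t_j,\ps(t_j,z))$. By Lemma~\ref{lem:bets},
\[
\dbt(t_j)\le\dist(t_j)\le\Delta_{R_j}(p)+2/800\le0.005 .
\]
Suppose instead that $\err(t_j)>1/40$. Except with probability $1/800$, the distinguisher $C_j$ bets $(t_j,\rnd{p(t_j,z)})$. By Lemma~\ref{lem:bets},
\[
\dbt(t_j)\ge\err(t_j)+\Delta_{C_j}(p)-2/800>0.025-0.005=0.02 .\qedhere
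\]
\end{proof}

By the claim, on every typical $x$ the real search agrees with the ideal one in all $n$ decisions. Let $(t-1,t)$ be their final pair.

Assume for contradiction that $\err(T)>1/40$. The ideal search then maintains two invariants: $\err(\mathit{hi})>1/40$, and either $\mathit{lo}=0$ or $\err(\mathit{lo})\le1/40$. Hence, except with probability $1/800$, the point $x$ is typical and $v_{t-1}(x)=f_{t-1}(x)$. Since $f_t=f_{t-1}+a_t\chi_t$, the distinguisher $G_{a_t}$ then bets on the true outcome under treatment $t$. So
\[
\Delta_{G_{a_t}}(p)\ge\dist(t)-2/800>1/80-1/400>1/400,
\]
a contradiction. This proves that $\err(T)\le1/40$.

\paragraph{Recovering Nature.}
By Lemma~\ref{lem:correct}(a,b) and repetition, we can evaluate $f_T$ at any point with exponentially small error. This gives $a_k=f_T(\xi_k)$. To evaluate $f_t(x)$, use the base-$h$ expansion of $t$ to write $\{\xi_1,\ldots,\xi_t\}$ as a disjoint union of at most $mh$ sets $\{c\}\times H^{m-j}$, with $c\in H^j$. Since $f_T$ has degree below $h$ in each variable, such a set contributes
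\[
L_{c_1}(x_1)\cdots L_{c_j}(x_j)\cdot f_T(c,x_{j+1},\ldots,x_m)
\]
to $f_t(x)$. So $mh$ evaluations of $f_T$ give $\ps_a(t,x,u)=\ip{u}{f_t(x)}$.
\end{proof}

The theorem also bounds learning. Let $a$ be uniform, and let a learner see $k$ outcomes, even of individuals that it chooses. Once its randomness is fixed, it has at most $2^k$ possible outputs. So it finds an OI predictor with probability at most $2^{k-T}$, although $O(n\log n)$ experiments suffice to estimate all the advantages to any constant accuracy.

\subsection{Lower Bounds on Predictor Size}

For large $d$, fix the following parameters:
\[
d^2\le|\F|=2^\ell<2d^2,\qquad h=\lfloor d/3\rfloor,\qquad M=\lfloor d/\ell\rfloor,\qquad K=\lfloor(M-2)/4\rfloor .
\]
For $1\le k\le K$, \emph{instance $k$} is the construction above with $T=|\F|^k$ and $m=M-k-2$. Its requirements hold: $3mh\le d^2$, and $h^m\ge|\F|^k$ because $m\ge3k$ and $h^3\ge|\F|$. Its individuals can be identified with $\F^k\times\F^m\times\F=\F^{M-1}$. Also $K\ell\ge(d-6\ell)/4$, so for large $d$,
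\begin{equation}\label{eq:room}
|\F|^K>c_0\,d\,2^{d/5}.
\end{equation}

\begin{corollary}[Theorem~\ref{res:experiment}]
For all large $d$, instance $K$ has $O(d)$ distinguishers, running in time $\poly(d)$, and for some $a$ no predictor of size at most $2^{d/5}$ is $(\A,1/400)$-OI for $\ps_a$.
\end{corollary}
\begin{proof}
By~\eqref{eq:room}, there are fewer than $2^T$ such predictors. Each is OI for at most one $a$.
\end{proof}

\begin{corollary}[Theorem~\ref{res:observe}]
For all large $d$, let $\D_\X$ be uniform on $\X=\F^M$, which has at least $2^d/2d^2$ elements. There are $\ps:\X\to\{0,1\}$ and a class of $O(d^2)$ deterministic $\poly(d)$-time oracle-access observational distinguishers, such that every predictor of size $S\le2^{d/5}$ has $|\Delta_A(p)|\ge1/(d^6S)$ for some $A$ in the class.
\end{corollary}
\begin{proof}
The first coordinate divides $\X$ into $|\F|\ge K$ slices. Place instance $k$ on the $k$-th slice, for each $k\le K$, and set $\ps=0$ on the other slices. Fewer than $2^{|\F|^k}$ circuits have a size $S$ with $c_0Sd<|\F|^k$. So we can choose the string $a$ of instance $k$ so that none of them, restricted to slice $k$, is OI for that instance with advantage $1/400$.

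For each $k$ and each distinguisher $A$ of instance $k$, include the distinguisher that rejects outside slice $k$ and runs $A^{\mathrm{obs}}$ inside it. There are $\sum_k(2k\ell+2)=O(d^2)$ of them.

Given $p$ of size $S\le 2^{d/5}$, let $k$ be least with $|\F|^k>c_0Sd$. Then $k\le K$ by~\eqref{eq:room}, and $|\F|^k\le c_0Sd\,|\F|$. Some distinguisher of instance $k$ has absolute advantage above $1/400$ against the restriction of $p$. By Proposition~\ref{prop:rare}, its observational version has absolute advantage above
\[
\frac{1}{400\,|\F|^{k+1}}\ge\frac{1}{1600\,c_0\,d^5S}\ge\frac{1}{d^6S}.\qedhere
\]
\end{proof}

On this same Nature, Theorem~\ref{thm:feasible} fools any $\poly(d)$ deterministic sample-access distinguishers of size $\poly(d)$ with advantage $\poly(d)\cdot2^{-d}$, using a predictor of size $\poly(d)$.

\section{What an Audit Can Force}\label{sec:force}

\begin{definition}[Forcing]
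An \emph{efficient audit} is a sequence $(\A_n,\eps_n)$, where individuals have $\poly(n)$ bits, $\A_n$ consists of $\poly(n)$ randomized oracle-access distinguishers of size $\poly(n)$, and $1/\poly(n)\le\eps_n\le1$. In an experimental audit, the covariates are uniform bit strings. A predictor \emph{passes} if it is $(\A_n,\eps_n)$-OI. In a \emph{one-sided} audit, $\A_n=\{A\}$, and a predictor passes if $\Delta_A(p)\le\eps_n$.

An audit \emph{forces} a language $L$ if there are a sequence of Natures and a sequence of polynomial-size randomized oracle circuits, such that the $n$-th circuit decides $L$ on $\{0,1\}^n$, with error at most $1/3$, given any predictor that passes the $n$-th audit.
\end{definition}

The true probabilities $\ps$ always pass, so the condition is never vacuous.

\begin{theorem}[Theorem~\ref{res:force}]\label{thm:force}
Efficient observational audits force exactly the languages in $\PSPACE/\poly$. Efficient one-sided experimental audits force exactly the languages in $\EXP/\poly$. Efficient experimental audits force all languages.
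\end{theorem}

The last statement is Theorem~\ref{thm:main} with $h=2$, $m=n$, $6n\le|\F|<12n$, and $a$ the truth table of $L$ on $\{0,1\}^n$. For the other two lower bounds, it suffices to force a complete language, since the decoding circuit can hold the advice and perform the reduction. Building on~\cite{TV}, Section~6 of~\cite{DKRRY} constructs an efficient observational audit for which every passing predictor decides a $\PSPACE$-complete language, through a randomized polynomial-time reduction. It remains to prove the two upper bounds and to force $\EXP$.

\subsection{Upper Bounds}\label{sec:upper}

In both cases we find a passing predictor that is computable, with polynomial advice, within the stated resources. The decoding circuit can then be simulated by enumerating its coins. Write $\eps=\eps_n$, let $\eta$ be the power of two in $(\eps/2,\eps]$, and let $\mathrm{clip}$ be the projection onto $[0,1]$. All predictions below are dyadic rationals with polynomially many bits.

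\paragraph{Observation.}
We run the algorithm of~\cite{DKRRY}. Start with $p\equiv1/2$. While $\sigma\Delta_A(p)>\eps$ for some $A\in\A_n$ and sign $\sigma$, replace $p$ by $\mathrm{clip}(p+\eta\sigma\delta_A^p)$. By~\eqref{eq:linear}, this lowers $\E_i(\ps_i-p_i)^2$ by at least $2\eta\eps-\eta^2\ge\eps^2/2$. So there are at most $2/\eps^2$ updates.

Take the list of pairs $(A,\sigma)$ as advice. To evaluate the $k$-th predictor at $i$, enumerate the coins of the $k$-th distinguisher, and compute recursively each value of the previous predictor that is needed. The recursion has polynomial depth and uses polynomial space per level. So forced languages are in $\PSPACE/\poly$. The same argument shows that if $\PSPACE\subseteq\mathsf{P}/\poly$, then every efficient observational audit is passed by polynomial-size predictors.

\paragraph{One-sided experiments.}
Let $c^p(i)$ be the probability that $A^p$ experiments on $i$ and would accept outcome $1$, minus the corresponding probability for outcome $0$. Then
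\[
\Delta_A(p)=\sum_ic^p(i)(\ps_i-p_i),\qquad\sum_ic^p(i)^2\le\sum_i|c^p(i)|\le1 .
\]
Start with $p\equiv1/2$, and repeatedly replace $p$ by $\mathrm{clip}(p+\eta c^p)$. This sequence does not depend on Nature. As long as $\Delta_A(p)>\eps$, each step lowers $\sum_i(\ps_i-p_i)^2$ by at least $\eps^2/2$. So a passing predictor is reached within $2^{d+1}/\eps^2$ steps. Given $A$, $\eta$ and the number of steps as advice, its table is computable in time $2^{\poly(n)}$. So forced languages are in $\EXP/\poly$.

For a class of several experimental distinguishers, each of the exponentially many steps would need advice about which distinguisher to follow. Theorem~\ref{thm:main} shows that this advice cannot be compressed.

\subsection{A Computation with Locally Updatable Proofs}

Fix $L\in\EXP$. Take a one-tape machine that, on input $1^n$, stays within its first $2^w$ cells and halts in fewer than $2^w$ steps, where $w=\poly(n)$. It leaves the truth table of $L$ on $\{0,1\}^n$ in its first $2^n$ cells, and a halted configuration repeats.

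Let $m=2w$ and $T=2^m$. We identify a cell $y=(r,c)$ of the tableau with a point of the cube $\{0,1\}^m$, and with its position in $\{0,\ldots,T-1\}$ in row-major order. Let $\Sigma$ be the tableau alphabet and $D=(3|\Sigma|+1)m$. Let $\F$ be the smallest binary field of size at least $c_1D^3$, for a sufficiently large constant $c_1$. Embed $\Sigma$ in $\F$, with the blank symbol as $0$. The tableau $a$ satisfies
\begin{equation}\label{eq:rule}
a(y)=e(y)+\Gamma\big(a(\sigma_{-1}y),a(\sigma_0y),a(\sigma_1y)\big),\qquad\sigma_k(r,c)=(r-1,c+k).
\end{equation}
Here cells outside the tableau read as $0$, and $e$ equals $a$ on the first row and $0$ elsewhere. The polynomial $\Gamma$ interpolates the transition rule, has degree below $|\Sigma|$ in each variable, and satisfies $\Gamma(0,0,0)=0$.

\paragraph{Shifts.}
Let $\eq(x,\alpha)=\prod_j\big(x_j\alpha_j+(1-x_j)(1-\alpha_j)\big)$. Incrementing a binary number rewrites a suffix $01^j$ as $10^j$, and decrementing does the reverse. So the cells $y$ for which $\sigma_ky$ is in the tableau split into at most $w^2$ subcubes $\{y:y_J=\alpha\}$, on each of which $\sigma_k$ overwrites $y_J$ with a fixed string $\alpha'$. For $B:\F^m\to\F$, define
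\[
(S_kB)(x)=\sum_{(J,\alpha,\alpha')}\eq(x_J,\alpha)\,B(x|_{J\leftarrow\alpha'}).
\]
On the cube, $(S_kB)(y)=B(\sigma_ky)$. If $B$ is multilinear, so is $S_kB$. Each value of $S_kB$ is computable from at most $w^2$ values of $B$.

\paragraph{The records.}
For $0\le t\le T$, let $I_t$ and $B_t$ be the multilinear extensions of $\mathbf{1}[y<t]$ and $\mathbf{1}[y<t]\,a(y)$. Let $\hat e$ be the multilinear extension of $e$. Both $I_t$ and $\hat e$ can be evaluated in polynomial time, because $\{y<t\}$ is a disjoint union of at most $m$ subcubes and $e$ has $O(n)$ nonzero entries. Define
\begin{align*}
P_t[B]&=B-I_t\cdot\big(\hat e+\Gamma(S_{-1}B,S_0B,S_1B)\big),\\
(\Lambda_jQ)(x)&=(1-x_j)\,Q(x|_{j\leftarrow0})+x_j\,Q(x|_{j\leftarrow1}).
\end{align*}
Put $Q_{t,0}=P_t[B_t]$ and $Q_{t,j}=\Lambda_jQ_{t,j-1}$ for $j\in[m]$. The \emph{$t$-th record} is $\Pi_t=(B_t,Q_{t,0},\ldots,Q_{t,m})$. Its components have degree at most $3|\Sigma|+1$ in each variable, and hence total degree at most $D$. The record $\Pi_0$ is identically zero.

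\begin{lemma}[Records are checkable]\label{lem:check}
The record $\Pi_t$ is the only tuple of polynomials $(B,Q_0,\ldots,Q_m)$ that satisfies
\begin{equation}\label{eq:identities}
Q_0=P_t[B],\qquad Q_m=0,\qquad B=\Lambda_jB\ \text{ and }\ Q_j=\Lambda_jQ_{j-1}\quad(j\in[m]).
\end{equation}
\end{lemma}
\begin{proof}
The cells $\sigma_ky$ precede $y$. So by~\eqref{eq:rule} and induction on $y$, the polynomial $P_t[B]$ vanishes on the cube if and only if $B$ agrees with $B_t$ on the cube. Also, $\Lambda_m\cdots\Lambda_1Q$ is the multilinear extension of the restriction of $Q$ to the cube. Hence $\Pi_t$ satisfies~\eqref{eq:identities}. Conversely, the identities imply that $P_t[B]$ vanishes on the cube and that $B$ is multilinear. So $B=B_t$, and this determines the other components.
\end{proof}

\begin{lemma}[Records are updatable]\label{lem:update}
For $t<T$, any component of $\Pi_{t+1}$ can be evaluated at any point in time $\poly(n)$, given $t$ and oracle access to $\Pi_t$.
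\end{lemma}
\begin{proof}
By~\eqref{eq:rule}, three values of $B_t$ give $a(t)$. So we can evaluate $B_{t+1}=B_t+a(t)\,\eq(\cdot,t)$, and hence $Q_{t+1,0}$. For $j\ge1$,
\[
Q_{t+1,j}(x)-Q_{t,j}(x)=\sum_{b\in\{0,1\}^j}\eq(x_{\le j},b)\,\big(Q_{t+1,0}(b,x_{>j})-Q_{t,0}(b,x_{>j})\big).
\]
Let $U$ consist of the cell $t$ and the at most three cells $y$ with $\sigma_ky=t$ for some $k$. In passing from $t$ to $t+1$, each of the multilinear polynomials $B_t$, $I_t$ and $S_kB_t$ changes by a multiple of $\eq(\cdot,y)$ for some $y\in U$. All these changes vanish at $(b,x_{>j})$ unless $b$ is a prefix of a cell in $U$. So only four values of $b$ can contribute to the sum, and we can compute their terms.
\end{proof}

\subsection{Forcing $\EXP$ with One Bet}

We use the low-degree test of~\cite{ALMSS}. It gives absolute constants $c_2,\gamma_0>0$ with the following property. Suppose $|\F|\ge c_2D^3$ and $g:\F^m\to\F$ is not close to any polynomial of total degree at most $D$. Then, with probability at least $\gamma_0$, the restriction of $g$ to a random line is not a polynomial of degree at most $D$.

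Nature has a treatment $(t,k)$ for each $1\le t\le T$ and each index $k$ of a component. This treatment encodes the $k$-th component $\Pi_{t,k}$ of $\Pi_t$.

\begin{lemma}[Certification]\label{lem:certify}
There is a randomized procedure that, given $t$ and oracle access to any predictor, runs in time $\poly(n,\log(1/\gamma))$ and either fails or outputs oracle circuits for functions $(g'_k)_k$. Except with probability $\gamma$, both of the following hold.
\begin{enumerate}[(a)]
\item If $\err(t,k)\le1/40$ for all $k$, the procedure does not fail.
\item If it does not fail, then each $g'_k$ is close to $\Pi_{t,k}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Draw a multiset $Y$ of $O(m\log|\F|+\log(1/\gamma))$ uniform directions, and let $g'_k=\Corr_Y^{g_{(t,k)}}$. Run the low-degree test repeatedly on each $g'_k$. Then test each identity in~\eqref{eq:identities} at repeated random points, computing every value that is needed by repeated calls to $\LineDec^{g'_k}$ with fresh directions. Fail if any test rejects.

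In case (a), Lemma~\ref{lem:correct}(a,b), a Chernoff bound and a union bound show that, with high probability, $g'_k=\Pi_{t,k}$ everywhere for all $k$. All the tests then accept.

For (b), fix $Y$. If some $g'_k$ is not close to a polynomial of degree at most $D$, the low-degree test rejects with high probability. Otherwise, by Lemma~\ref{lem:correct}(b), the identities are with high probability evaluated on the nearby polynomials. If these polynomials are not $\Pi_t$, one identity is false by Lemma~\ref{lem:check}. Its degree is $O(D)\le|\F|/2$, so by the Schwartz--Zippel lemma each random point exposes it with probability at least $1/2$. Polynomially many repetitions bring the total error below $\gamma$.
\end{proof}

\begin{proposition}
There is an efficient one-sided experimental audit, with $\eps=1/400$, that forces $L$.
\end{proposition}
\begin{proof}
The distinguisher $A$ first tries to certify $T$. If this succeeds, it sets $t=T$. Otherwise it runs a binary search, treating $0$ as certified, and finds $t$ such that certification succeeded at $t-1$ and failed at $t$. In both cases it can now evaluate $\Pi_t$ anywhere, by Lemmas~\ref{lem:certify}(b), \ref{lem:correct}(b) and~\ref{lem:update}.

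Next, $A$ estimates each $\dist(t,k)$ to within $0.001$ by sampling, and picks the $k$ with the largest estimate. Only now does it read its covariates $(x,u)$. It bets $\big((t,k),\ip{u}{\Pi_{t,k}(x)}\big)$. We amplify all the subroutines so that the probability that any of them errs is at most $0.001$. The running time is $\poly(n)$.

Suppose $\err(T,k')>1/40$ for some $k'$. If no subroutine errs, then some component of the chosen record $t$ has error above $1/40$. This is our assumption when $t=T$, and follows from Lemma~\ref{lem:certify}(a) otherwise. By Lemma~\ref{lem:bets}(a), the chosen treatment then has $\dist(t,k)>1/80-0.002$. The treatment is independent of the covariates, and the bet names the true outcome except with probability $0.001$. By Lemma~\ref{lem:bets}(b,c),
\[
\Delta_A(p)\ge0.999\cdot(1/80-0.002)-0.002>1/400 .
\]
So every passing predictor has $\err(T,k)\le1/40$ for all $k$. By Lemma~\ref{lem:correct}(a,b), it lets us evaluate $B_T$ at any point. The last row of the tableau is the truth table of $L$.
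\end{proof}

This completes the proof of Theorem~\ref{thm:force}.

\end{document}
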